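# Multicuts in Nearly Symmetric Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a directed network with $k$ commodities, the ratio of minimum multicut to maximum multicommodity flow can approach $k$. The example of Saks, Samorodnitsky and Zosin is nearly undirected: it consists of an undirected core with vertex capacities, to which the sources and sinks are attached by one-way arcs that cannot be cut. Cheriyan, Karloff and Rabani proved that examples of this shape need exponentially many vertices. We let the core be arbitrarily large and ask how the ratio depends on its local structure.

If every arc of the core has a reverse arc with at least $1/\beta$ times its capacity, the worst ratio is $\Theta(\min\{k,\beta\sqrt{k/\log 2\beta}\})$. If the core is undirected, has vertex capacities, and has maximum degree at most $\Delta$, where $\Delta\ge3$, the worst ratio is $\Theta(\min\{k,\sqrt{k\log\Delta}\})$. A ratio of order $k$ thus appears exactly when the imbalance reaches order $\sqrt{k\log k}$, or when the degree becomes exponential in $k$. Both upper bounds come from randomized rounding algorithms.

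## 1 Introduction

We consider networks $G$ of the following form. There is a digraph $H$ with positive arc capacities $c$, called the *core*, and there are $k$ pairs $(S_i,T_i)$ of vertex sets of $H$ with $S_i\cap T_i=\emptyset$. Commodity $i$ has a new source $s_i$ with an arc to each vertex of $S_i$, and a new sink $t_i$ with an arc from each vertex of $T_i$. These new arcs have infinite capacity. A *multicut* is a set of core arcs meeting every $S_i\to T_i$ path, for every $i$. We write $C(G)$ for the least capacity of a multicut and $F(G)$ for the greatest value of a multicommodity flow. Every directed multicut instance can be written in this form. We also consider the *vertex version*, in which $H$ is undirected, capacities belong to its vertices, and a multicut is a set of core vertices.

Cutting the commodities one at a time shows that $C(G)\le kF(G)$. Saks, Samorodnitsky and Zosin [16] showed that the factor $k$ cannot be improved, even in the vertex version. Cheriyan, Karloff and Rabani [7, Section 4] then examined cores with no asymmetry. They proved that $C(G)=O(\log n)F(G)$ for an $n$-vertex core, both in the vertex version and when the arcs come in antiparallel pairs of equal capacity. They concluded that in either class a ratio of $k/2$ forces $n=2^{\Omega(k)}$, and that a ratio polynomial in $n$ calls for more asymmetry.

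This treats the two classes alike, although the example of [16] lies in only one of them. It also leaves the amount of asymmetry unmeasured. We ask: *how asymmetric must the capacities be for the ratio to be of order $k$, if the network may be as large as we please?*

For $\beta\ge1$, call the core *$\beta$-balanced* if every arc $(u,v)$ has a reverse arc and $c(u,v)\le\beta c(v,u)$. Put
$$\Phi(k,\beta)=\min\Big\{k,\ \beta\sqrt{k/\lg 2\beta}\Big\}.$$
All constants in the following statements are absolute.

**Theorem 1** *There is a randomized algorithm, running in expected polynomial time, that is given a $k$-commodity network $G$ with a $\beta$-balanced core and returns a multicut of expected capacity $O(\Phi(k,\beta))F(G)$.*

**Theorem 2** *For every $k\ge1$ and $\beta\ge1$, some $k$-commodity network $G$ with a $\beta$-balanced core has $C(G)=\Omega(\Phi(k,\beta))F(G)>0$.*

So the dependence on $\beta$ falls short of linear by exactly a factor of $\sqrt{\log\beta}$, until the trivial bound takes over. In the vertex version the deciding parameter is the degree of the core. Arcs at the terminals do not count toward it.

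**Theorem 3** *There is a randomized algorithm, running in expected polynomial time, that is given a $k$-commodity network $G$ in the vertex version, with core degrees at most $\Delta$ ($\Delta\ge3$), and returns a multicut of expected capacity $O(\min\{k,\sqrt{k\lg\Delta}\})F(G)$.*

**Theorem 4** *For every $k\ge1$ and $\Delta\ge3$, some $k$-commodity network $G$ in the vertex version, with core degrees at most $\Delta$, has $C(G)=\Omega(\min\{k,\sqrt{k\lg\Delta}\})F(G)>0$.*

**Corollary 5** *Let $k$ be sufficiently large and let $C(G)\ge(k/2)F(G)>0$. If the core is $\beta$-balanced, then $\beta=\Omega(\sqrt{k\lg k})$. In the vertex version, some core vertex has $2^{\Omega(k)}$ neighbors. Imbalance $O(\sqrt{k\lg k})$, or degree $2^{O(k)}$, suffices for a ratio of $\Omega(k)$.*

In particular, for large $k$ the symmetric arc-capacitated networks of [7, Corollary 9] do not exist at any size. The networks of [7, Corollary 11] need exponential degree as well as exponential size.

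Our bounds are tight as functions of $(k,\beta)$ and of $(k,\Delta)$. When $k$ is large compared with $\log^2 n$, the bound of [7] can be better. The lower bounds use large sets $S_i,T_i$, and their proofs give no estimate of $n$.

We close the introduction with the earlier work closest to ours and the ideas we take from it.

For general directed networks, the worst ratio as a function of $n$ is at least $\tilde\Omega(n^{1/7})$ [8] and at most $n^{1/3+o(1)}$ [4]. For undirected networks with single-vertex terminals it is $\Theta(\log k)$ [10]. Chekuri and Madan [6] give a 2-approximation, not based on the flow bound, that applies to undirected edge-capacitated cores when $k$ is constant. Ene, Miller, Pachocki and Sidford [9] study digraphs in which every *cut* is balanced. Section 5 shows that this weaker condition allows a ratio of $\Omega(k)$.

The case $\beta=1$ of Theorems 1 and 2 is known in substance. Kindler, O'Donnell, Rao and Wigderson [11] round $\mathbb R^k$ so that each coordinate moves by $O(1)$ and two points are separated with probability of the order of their Euclidean distance; see also Alon and Klartag [1]. Naor [15] shows that the separation modulus of $\ell_\infty^k$ is $\Theta(\sqrt k)$. Symmetrizing the capacities and applying these results or [7] gives the upper bound $O(\min\{k,\beta\sqrt k,\beta\log n\})$, the best we know how to derive from the literature. What is new in Theorems 1 and 2 is the entire dependence on $\beta$.

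Our algorithms use correlated sampling [12], with product densities as in [11]. For Theorem 1 we make the sampling nearly monotone by adding a drift along the diagonal of $\mathbb R^k$. A factor $\sqrt{\log\Delta}$ like that of Theorem 3 is familiar from vertex expansion [14]. Our lower bounds pass to a partition of $\mathbb R^k$ and apply a calibration argument, a method from the study of minimal partitions [13]. Chakarov and Makarychev [5] also use functions of bounded variation to bound an integrality ratio, for multiway cut.

## 2 Preliminaries

By linear programming duality, $F(G)$ is the minimum of $\sum_e c(e)x(e)$ over lengths $x\ge0$ on the core arcs that give every $S_i\to T_i$ path length at least 1. In the vertex version the lengths are on vertices. An optimal $x$ can be found in polynomial time. The union of $k$ minimum single-commodity cuts has capacity at most $kF(G)$, which supplies the term $k$ in Theorems 1 and 3.

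We write $A\lesssim B$ for $A=O(B)$, and $t^\pm=\max\{\pm t,0\}$. Vectors in $\mathbb R^k$ are ordered coordinatewise. We denote by $\bar a$ the mean of the coordinates of $a$, by $\mathbf 1_R$ the indicator vector of $R\subseteq[k]$, and by $\mathbf 1$ the all-ones vector. Let
$$d(a,b)=\max_i\,(b_i-a_i)^+.$$
In running times, an operation on real numbers or a draw from a fixed one-dimensional distribution counts as one step.

Both algorithms use the probability density $\varphi(t)=630\,t^4(1-t)^4$ on $[0,1]$, extended by zero. Its square root $\omega$ has a Lipschitz derivative on $\mathbb R$. If $Y$ has density $\varphi$ and $\psi=\varphi'/\varphi$, then $\psi(Y)=4/Y-4/(1-Y)$ is symmetric about 0 and has a finite fourth moment.

## 3 Algorithms and upper bounds

### 3.1 A nearly monotone rounding

**Lemma 6** *Let $1\le\beta\le k$ and $J=1+\lfloor\log_{32}\beta\rfloor$. There is a random map $\Lambda$ such that, for all fixed $a,b\in\mathbb R^k$, almost surely $a_i<\Lambda_i(a)<a_i+1$ for every $i$, and*
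$$\Pr[\Lambda(b)\not\le\Lambda(a)]\lesssim\sqrt{k/J}\,\big(\beta\,d(a,b)+d(b,a)\big).$$
*Its values at $n$ given points can be sampled in expected time polynomial in $n$ and $k$.*

The idea is to compute $\Lambda(a)$ as the maximum of a random set of proposals that are "alive" at $a$. As $a$ decreases, proposals tend to die rather than be born, and a death cannot increase the maximum. Their number is replenished at occasional resets. A random scale $j$ ensures that no fixed direction of decrease is expensive on average.

**Proof.** The map is constructed as follows.

1. Choose $j\in\{0,\dots,J-1\}$ and $U\in[0,1)$ uniformly. With $\{\cdot\}$ denoting the fractional part, put
$$m=J4^j,\qquad \kappa=\sqrt{k/J},\qquad \lambda(a)=10\big(1+\{\kappa\bar a+U\}\big).$$

2. Take an infinite tree whose root has $m$ children and whose other nodes have four each. Level $\ell\ge1$ has $m4^{\ell-1}$ nodes. Each coordinate $i\in[k]$ independently chooses a uniformly random path down from the root. Let $B(w)$ be the set of coordinates whose path contains $w$. From now on we disregard the root and all nodes with $B(w)=\emptyset$.

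3. Let $\varphi_\ell(t)=2^\ell\varphi(2^\ell t-1)$, a density that is positive exactly on $(2^{-\ell},2^{1-\ell})$. Each node $w$ receives an independent Poisson process of unit intensity on $\mathbb R^{B(w)}\times(0,\infty)$. If $w$ is at level $\ell$, a point $(y,t)$ of its process is *alive at $a$* when
$$t\le f_w(a,y):=\lambda(a)\prod_{i\in B(w)}\varphi_\ell(y_i-a_i).$$
The node $w$ is *dead at $a$* if none of its points is alive at $a$.

4. Let $\Lambda_i(a)$ be the largest $y_i$ among the points alive at $a$, over all nodes on the path of $i$.

The number of points of $w$ alive at $a$ is Poisson with mean $\lambda(a)\in[10,20)$. So, given $j$, $U$ and the paths, nodes are dead at $a$ independently, each with probability at most $e^{-10}$. The intervals $(2^{-\ell},2^{1-\ell})$ are disjoint and decreasing. Hence the maximum in step 4 is almost surely attained, at the first node on the path that is not dead, and $0<\Lambda_i(a)-a_i<1$.

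For later use, note that $J\le2^{J-1}$ gives
$$J\le m\le J16^j\le32^{J-1}\le\beta\le k.\tag{1}$$

We can go from $a$ to $b$ through their coordinatewise minimum, and $\le$ is transitive. It therefore suffices to consider $b=a\pm\varepsilon z$ with $\varepsilon>0$ and $0\ne z\in[0,1]^k$. We must bound the probability by $O(\beta\kappa\varepsilon)$ for the plus sign and by $O(\kappa\varepsilon)$ for the minus sign. Put $\rho=\bar z$, and fix $j$ for the moment.

With probability at most $\kappa\varepsilon$, the interval between $\kappa\bar a+U$ and $\kappa\bar b+U$ contains an integer. Suppose that it does not. If $\Lambda_i(b)>\Lambda_i(a)$, then the point defining $\Lambda_i(b)$ is alive at $b$ and not at $a$, and all proper ancestors of its node are dead at $b$. Given $U$ and the paths, the probability that $\Lambda(b)\not\le\Lambda(a)$ is thus at most
$$\sum_{\ell\ge1}e^{-10(\ell-1)}\sum_{w\text{ at level }\ell}\int\big(f_w(b,y)-f_w(a,y)\big)^+dy.\tag{2}$$

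Traverse the segment from $a$ to $b$ in unit time. The factor $\lambda$ has derivative $\pm10\kappa\varepsilon\rho$. At each time, the logarithmic derivative of the product in $f_w$, for $y$ drawn from that product density, is distributed as
$$Z_w=2^\ell\varepsilon\sum_{i\in B(w)}z_i\psi(Y_i),$$
where the $Y_i$ are independent with density $\varphi$. The integral in (2) is at most the integral over $y$ and time of the positive part of the derivative of $f_w$. Since $10\le\lambda<20$, it is at most
$$10\kappa\varepsilon\rho+20\,\mathbb E|Z_w|\quad\text{(plus sign)},\qquad 20\,\mathbb E\big(Z_w-\kappa\varepsilon\rho/2\big)^+\quad\text{(minus sign)}.$$

Now average over the paths as well, setting $Z_w=0$ if $B(w)=\emptyset$. Each coordinate lies in $B(w)$ independently with probability $1/(m4^{\ell-1})$, and $\sum z_i^4\le\sum z_i^2\le k\rho$. Writing $V=k\rho/m$, we obtain
$$\mathbb EZ_w^2\lesssim\varepsilon^2V,\qquad \mathbb EZ_w^4\lesssim\varepsilon^4\,4^\ell(V^2+V).$$
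Also $\sum_\ell e^{-10(\ell-1)}\cdot m4^{\ell-1}\cdot4^\ell\lesssim m$.

For the plus sign, the total probability is therefore $O(\varepsilon(m\kappa+\sqrt{km}))$. By (1), $\sqrt{km}=\kappa\sqrt{Jm}\le\kappa m\le\kappa\beta$, as required.

For the minus sign, use $\mathbb E(Z-t)^+\le\min\{(\mathbb EZ^2)^{1/2},\,\mathbb EZ^4/t^3\}$. The expectation of (2) is then at most a constant times
$$\varepsilon m\min\Big\{\sqrt V,\ \frac{V^2+V}{(\kappa\rho)^3}\Big\}=\varepsilon\sqrt{kJ}\,\min\Big\{\sqrt u,\ \frac1u+\frac{J16^j}{k}\cdot\frac1{u^2}\Big\},\qquad u=4^j\rho.$$
By (1), $J16^j/k\le1$. The last minimum thus decays geometrically as $u$ moves away from 1 in either direction, and its sum over $j$ is $O(1)$. Averaging over the $J$ choices of $j$ gives $O(\varepsilon\sqrt{k/J})=O(\kappa\varepsilon)$.

Finally we show how to sample. At a node $w$, treat the $n$ given points in turn. For the point $a$, generate a Poisson process in the region $t\le f_w(a,y)$, and discard whatever falls in the region of an earlier point. This produces $O(n)$ points in expectation. Each level has at most $k$ relevant nodes. All $nk$ values $\Lambda_i(a)$ are determined after $O(\log 2nk)$ levels in expectation. ∎

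### 3.2 The proof of Theorem 1

We must find a multicut of expected capacity $O(\Phi(k,\beta))F(G)$ in a network with a $\beta$-balanced core. If $\beta>k$, then $\Phi(k,\beta)=\Omega(k)$ and the trivial algorithm suffices. Otherwise proceed as follows.

1. Find optimal lengths $x$. Map each core vertex $v$ to $\pi(v)\in[0,1]^k$, where $\pi_i(v)=\min\{1,\operatorname{dist}_x(S_i,v)\}$.
2. Sample the map $\Lambda$ of Lemma 6 at these points.
3. Output the set $M$ of core arcs $(u,v)$ with $\Lambda(\pi(v))\not\le\Lambda(\pi(u))$.

We have $\pi_i=0$ on $S_i$ and $\pi_i=1$ on $T_i$. So $\Lambda_i\circ\pi$ is below 1 on $S_i$ and above 1 on $T_i$. It does not increase along any arc outside $M$, and hence $M$ is a multicut.

Every arc $(u,v)$ satisfies $d(\pi(u),\pi(v))\le x(u,v)$. Balance gives
$$\sum_{(u,v)}c(u,v)\,d(\pi(v),\pi(u))\le\sum_{(u,v)}\beta c(v,u)\,x(v,u)=\beta F(G).\tag{3}$$
Lemma 6 now yields $\mathbb E\,c(M)\lesssim\sqrt{k/J}\cdot2\beta F(G)$, and $J=\Theta(\lg2\beta)$. ∎

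### 3.3 Rounding several points together

**Lemma 7** *For every finite $P\subseteq\mathbb R^k$ there is a random map $\Lambda:P\to\mathbb R^k$, samplable in expected polynomial time, with $a_i<\Lambda_i(a)<a_i+1$ for all $a$ and $i$, that has the following property. If $Q\subseteq P$ has at most $r$ points, $r\ge2$, and has $\ell_\infty$-diameter at most $\varepsilon$, then*
$$\Pr[\Lambda\text{ is not constant on }Q]\lesssim\varepsilon\sqrt{k\lg r}.$$

**Proof.** Let $f_a(y)=\prod_i\varphi(y_i-a_i)$. Draw independent uniform points $(y,t)$ from the region $0<t\le\sum_{a\in P}f_a(y)$. Let $\Lambda(a)$ be the $y$ of the first draw with $t\le f_a(y)$. Each draw has this property with probability $1/|P|$, so the procedure is efficient.

Translate so that $0\in Q$. Put $Q'=Q\cup(-Q)$ and $L=\ln2r$. We may assume that $0<\varepsilon\sqrt{kL}\le1/2$. Let $f^{\max}$ and $f^{\min}$ be the maximum and minimum of $f_h$ over $h\in Q'$. If the first draw under $f^{\max}$ is also under $f^{\min}$, then $\Lambda$ is constant on $Q$. This happens with probability $\int f^{\min}/\int f^{\max}$.

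We first bound $\int f^{\max}$. For $q\ge2$ and $v\ne0$, the standard smoothness inequality for $\ell_q$ (see [3]) gives
$$\|v+e\|_q\le\|v\|_q+\langle v^*,e\rangle+\frac{q\,\|e\|_q^2}{2\|v\|_q},$$
where $v^*$ is the gradient of the norm at $v$. In particular $\langle v^*,v\rangle=\|v\|_q$.

Fix a coordinate $i$ and a nonzero vector $v\ge0$ indexed by $Q'$. Let $\tilde\varphi(t)=\max_{|\theta|\le\varepsilon}\varphi(t-\theta)$. Since $\omega$ is Lipschitz, $|\varphi(t-h_i)-\tilde\varphi(t)|\lesssim\varepsilon\sqrt{\tilde\varphi(t)}$. Where $\tilde\varphi(t)>0$, expand the norm around $\tilde\varphi(t)v$ to get
$$\big\|(v_h\,\varphi(t-h_i))_h\big\|_q\le\sum_hv_h^*v_h\,\varphi(t-h_i)+O(q\varepsilon^2)\|v\|_q.$$
The left side vanishes unless $\tilde\varphi(t)>0$, which confines $t$ to $[-1,2]$. Its integral over $t$ is therefore at most $(1+O(q\varepsilon^2))\|v\|_q$. Integrating out the $k$ coordinates one after another,
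$$\int f^{\max}\le\int\big\|(f_h(y))_h\big\|_q\,dy\le\exp\big(L/q+O(kq\varepsilon^2)\big).$$
Take $q=L/(\varepsilon\sqrt{kL})\ge2$. Then $\int f^{\max}\le1+O(\varepsilon\sqrt{kL})$.

Next let $g(t)=\min_{|\theta|\le\varepsilon}\omega(t-\theta)\omega(t+\theta)\ge0$. Since $\omega'$ is Lipschitz, $g(t)\ge\varphi(t)-O(\varepsilon^2)$, and so $\int g\ge1-O(\varepsilon^2)$. As $Q'=-Q'$, we have $f^{\max}(y)f^{\min}(y)\ge\prod_ig(y_i)^2$. By Cauchy–Schwarz,
$$\int f^{\max}\int f^{\min}\ge\Big(\int g\Big)^{2k}\ge1-O(k\varepsilon^2).$$
Divide by $(\int f^{\max})^2$ and use $k\varepsilon^2\le\varepsilon\sqrt{kL}$. This gives $\int f^{\min}/\int f^{\max}\ge1-O(\varepsilon\sqrt{kL})$. ∎

### 3.4 The proof of Theorem 3

It remains to achieve expected capacity $O(\sqrt{k\lg\Delta})F(G)$ in the vertex version. Let $x$ be an optimal vector of vertex lengths. Let $D_i(v)$ be the least length of a path from $S_i$ to $v$, counting both of its ends. Define two points for each vertex $v$, and one for each edge $uv$, by
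$$\pi_i^{\rm in}(v)=\min\{1,D_i(v)-x(v)\},\quad\pi_i^{\rm out}(v)=\min\{1,D_i(v)\},\quad\pi_i(uv)=\min\{1,D_i(u),D_i(v)\}.$$
Let $Q_v$ consist of $\pi^{\rm in}(v)$, $\pi^{\rm out}(v)$, and the points of the edges at $v$. Since $D_i(v)\le D_i(u)+x(v)$ for each neighbor $u$, all of $Q_v$ lies between $\pi^{\rm in}(v)$ and $\pi^{\rm out}(v)$. So $Q_v$ has at most $\Delta+2$ points and diameter at most $x(v)$.

Apply Lemma 7 to the union of these sets, and delete $v$ if $\Lambda$ is not constant on $Q_v$. The expected capacity deleted is $O(\sqrt{k\lg\Delta})F(G)$.

Suppose that a path from $u\in S_i$ to $v\in T_i$ survives. The sets of consecutive vertices share a point, so $\Lambda(\pi^{\rm in}(u))=\Lambda(\pi^{\rm out}(v))$. But $\pi_i^{\rm in}(u)=0$ and $\pi_i^{\rm out}(v)=1$, so the $i$th coordinates of these two labels lie on opposite sides of 1. This is a contradiction. ∎

## 4 Constructions that match the bounds

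### 4.1 Lattice labelings and their limits

Fix a smooth probability density $\eta$ on $\mathbb R$ that vanishes outside $[-3,3]$ and equals $1/4$ on $[-1,1]$. Define
$$\mu(a)=\int_0^1\prod_{i=1}^k\eta(a_i-t)\,dt.$$
This is a smooth probability density supported in $[-3,4]^k$. The average over $t$ spreads it along the diagonal, which will be essential in (6) below.

A *labeling* of the lattice $\frac1N\mathbb Z^k$ is a map $\Lambda$ from it to $\{0,1\}^k$ such that $\Lambda_i(a)=0$ when $a_i\le0$ and $\Lambda_i(a)=1$ when $a_i\ge1$. A *stencil system* is a finite family of finite nonempty sets $A\subseteq\mathbb Z^k$, with weights $w_A>0$, such that each of the vectors $\pm e_1,\dots,\pm e_k$ belongs to some $A$. The stencil $A$ is *violated at $a$* if $\Lambda(a+v/N)\not\le\Lambda(a)$ for some $v\in A$. Define
$$\mathcal E_N(\Lambda)=N^{1-k}\sum_a\mu(a)\sum_{A\text{ violated at }a}w_A,\qquad W(\xi,\nu)=\sum_Aw_A\max_{v\in A,\ i\in[k]}\big(\xi_i\langle\nu,v\rangle\big)^+.$$
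Informally, $W(\xi,\nu)$ is the cost per unit area of a wall with normal $\nu$ across which the label changes by $\xi$.

We use the compactness and structure theorems for functions of bounded variation in the following form.

**Lemma 8** ([2, Theorems 3.23 and 3.78, and Section 4.4]) *Let $\Omega\subseteq\mathbb R^k$ be open. A sequence of maps $\Omega\to\{0,1\}^k$ whose total variations are bounded on each compact subset of $\Omega$ has a subsequence converging in $L^1_{\rm loc}(\Omega)$ to a map $\Lambda:\Omega\to\{0,1\}^k$ of locally bounded variation. For any such $\Lambda$ there are a Radon measure $\sigma$ on $\Omega$, a Borel field $\xi$ of nonzero vectors in $\{-1,0,1\}^k$, and a Borel field $\nu$ of unit vectors, such that*
$$-\int\Lambda_i\,\partial_j\chi\,da=\int\chi\,\xi_i\nu_j\,d\sigma\tag{4}$$
*for all $i,j$ and all smooth $\chi$ with compact support in $\Omega$.*

The next lemma reduces a lower bound over all labelings to an inequality about a single wall.

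**Lemma 9** *Fix a stencil system. Suppose that $K>0$ and $0\le\zeta\le1/8$ satisfy*
$$\langle\xi,\nu\rangle\le K\,W(\xi,\nu)+\zeta\,\langle\xi,\mathbf 1\rangle\langle\nu,\mathbf 1\rangle\tag{5}$$
*for all nonzero $\xi\in\{-1,0,1\}^k$ and all $\nu\in\mathbb R^k$. Then $\liminf_{N\to\infty}\min_\Lambda\mathcal E_N(\Lambda)\ge k/(8K)$.*

**Proof.** We may assume that the limit inferior $\mathcal E$ is finite. Choose labelings $\Lambda^N$ attaining it along a subsequence, and extend them to $\mathbb R^k$ by $\Lambda^N(a)=\Lambda^N(\lfloor Na\rfloor/N)$. Let $\Omega=\{\mu>0\}$.

If two lattice neighbors have different labels, some stencil is violated at one of them, because the stencils contain all $\pm e_j$. The total variations are therefore bounded on compact subsets of $\Omega$. Pass to a further subsequence and take $\Lambda,\sigma,\xi,\nu$ from Lemma 8. Almost everywhere, $\Lambda_i=0$ on $\{a_i\le0\}$ and $\Lambda_i=1$ on $\{a_i\ge1\}$. Extend $\Lambda$ outside $\Omega$ so that this remains true.

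*The limit costs no more than the labelings.* Fix $A$. For $v\in A$ and $i\in[k]$, let $\chi_{v,i}\ge0$ be smooth functions with compact support in $\Omega$ and with $\sum_{v,i}\chi_{v,i}\le\mu$. Then
$$N^{1-k}\sum_{a:\ A\text{ violated at }a}\mu(a)\ \ge\ N^{1-k}\sum_{a,v,i}\chi_{v,i}(a)\big(\Lambda_i^N(a+v/N)-\Lambda_i^N(a)\big).$$
By summation by parts and (4), the right side tends to $\sum_{v,i}\int\chi_{v,i}\,\xi_i\langle\nu,v\rangle\,d\sigma$.

The supremum of this quantity over the functions $\chi_{v,i}$ is $\int\mu\max_{v,i}(\xi_i\langle\nu,v\rangle)^+d\sigma$. To see this, partition the set where the maximum is positive according to a maximizing pair $(v,i)$. Approximate the parts from inside by compact sets, and multiply $\mu$ by smooth cutoffs with disjoint supports around these sets. Summing over $A$ gives
$$\mathcal E\ge\int\mu\,W(\xi,\nu)\,d\sigma.$$

*Two integrals are controlled by the boundary conditions.* For unit $\nu$, the value $W(\xi,\nu)$ is bounded below by a positive number, again because the stencils contain all $\pm e_j$. So $\int\mu\,d\sigma<\infty$.

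It follows that (4) holds for $\chi=\mu$. Indeed, apply it to $\chi=\tau_\delta\circ\mu$, where $\tau_\delta$ is smooth, vanishes on $[0,\delta]$, and has a derivative in $[0,1]$ that equals 1 beyond $2\delta$. Let $\delta\to0$ and use dominated convergence. Since $\nabla\mu=0$ outside $\Omega$, the left side of (4) may be taken over all of $\mathbb R^k$.

For $t\in[0,1]$, the function $\eta'(a_i-t)$ vanishes when $0\le a_i\le1$. So on almost every line in direction $i$,
$$-\int\Lambda_i(a)\,\eta'(a_i-t)\,da_i=-\int_1^\infty\eta'(a_i-t)\,da_i=\eta(1-t)=\tfrac14.$$
Hence $-\int\Lambda_i\,\partial_i\mu=1/4$ for each $i$. Moreover $\sum_j\partial_j\mu(a)=\prod_i\eta(a_i)-\prod_i\eta(a_i-1)$, a difference of two probability densities, and $0\le\sum_i\Lambda_i\le k$. Summing (4), first over $i=j$ and then over all pairs $i,j$, gives
$$\int\mu\,\langle\xi,\nu\rangle\,d\sigma=\frac k4,\qquad\int\mu\,\langle\xi,\mathbf 1\rangle\langle\nu,\mathbf 1\rangle\,d\sigma\le k.\tag{6}$$
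Integrating (5) against $\mu\,d\sigma$ now yields $k/4\le K\mathcal E+k/8$. ∎

### 4.2 The proof of Theorem 2

We seek a network with a $\beta$-balanced core and ratio $\Omega(\Phi(k,\beta))$. In this subsection, let $J=J(\beta)=1+\lfloor\lg\beta\rfloor$.

We may assume that $\beta^2\le kJ$. If this fails, replace $\beta$ by $\beta_0=\sqrt{kJ(\sqrt k)}$. Then $\sqrt k\le\beta_0<\beta$, so $\beta_0^2\le kJ(\beta_0)$, and every $\beta_0$-balanced core is $\beta$-balanced. Also $\Phi(k,\beta_0)=\Omega(k)$.

Since $J\le2^{J-1}\le\beta$, the assumption implies $J\le k$. Put $\zeta=\frac18\sqrt{J/k}\le\frac18$.

**The network.** Choose a random set $R\subseteq[k]$ in two steps. First choose $p$: with probability $1/2$ take $p=1/2$, and otherwise take $p$ uniformly from $\{2^{-1},\dots,2^{-J}\}$. Then put each coordinate in $R$ independently with probability $p$. Let $w(R)>0$ be the probability of the outcome $R$.

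The core of $G_N$ has vertex set $\frac1N\mathbb Z^k\cap[-4,5]^k$, with $S_i=\{a:a_i\le0\}$ and $T_i=\{a:a_i\ge1\}$. For $R\ne\emptyset$ and $b=a+\mathbf 1_R/N$ with $\mu(a)+\mu(b)>0$, it has an *up arc* $(a,b)$ and a *down arc* $(b,a)$, with capacities
$$c(a,b)=N^{1-k}\,w(R)\,\big(\mu(a)+\mu(b)\big),\qquad c(b,a)=\beta\,c(a,b).$$
The core is $\beta$-balanced. Giving length $1/N$ to the up arcs and length 0 to the down arcs is feasible, so $F(G_N)\le2+o(1)$ as $N\to\infty$.

For each $R\ne\emptyset$, take the stencil $\{\mathbf 1_R\}$ with weight $w(R)$ and the stencil $\{-\mathbf 1_R\}$ with weight $\beta w(R)$. Given a multicut $M$, set $\Lambda_i(a)=0$ if $a$ is reachable from $S_i$ without using $M$, and $\Lambda_i(a)=1$ otherwise. Extend $\Lambda$ to a labeling of the whole lattice. Every arc $(a,b)$ with $\Lambda(b)\not\le\Lambda(a)$ belongs to $M$, so $c(M)\ge\mathcal E_N(\Lambda)$.

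By Lemma 9, it suffices to prove (5) with
$$K=O\big(\sqrt{kJ}/\beta\big).$$
For then $C(G_N)=\Omega(\beta\sqrt{k/J})$ for all large $N$, while $F(G_N)\le3$.

**An averaging inequality.** Fix $\nu\in\mathbb R^k$. Write $\nu(I)=\sum_{i\in I}\nu_i$ and $g=\langle\nu,\mathbf 1\rangle$. Let $X_p=\nu(R_p)$, where $R_p$ contains each coordinate independently with probability $p$.

**Lemma 10** *If $0<p\le1/2$ and $I\subseteq[k]$ has $s$ elements, then*
$$|\nu(I)|\le4\Big(\frac1p+\sqrt{\frac sp}\Big)\,\mathbb E|X_p-pg|.$$

**Proof.** Assume $s\ge1$, and let $Y=|R_p\cap I|-ps$. By symmetry, $\mathbb E[X_p-pg\mid Y]=\nu(I)\,Y/s$. Hence $\mathbb E|X_p-pg|\ge|\nu(I)|\,\mathbb E|Y|/s$.

The variance $V$ of $Y$ lies in $[sp/2,sp]$, and $\mathbb EY^4\le3V^2+V$. Hölder's inequality gives $\mathbb E|Y|\ge V^{3/2}/(\mathbb EY^4)^{1/2}\ge V/\sqrt{3V+1}$. Thus $s/\mathbb E|Y|\le(2/p)\sqrt{3sp+1}$, and the lemma follows. ∎

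**Verifying (5).** For our stencils,
$$W=W(\xi,\nu)=\mathbb E\Big[\beta\max_i\big(-\xi_i\nu(R)\big)^++\max_i\big(\xi_i\nu(R)\big)^+\Big].$$
Negating both $\xi$ and $\nu$ leaves (5) unchanged. So we may assume that some entry of $\xi$ equals $+1$.

*Case 1: $\xi$ also has an entry $-1$, or $g\le0$.* Let $X=X_{1/2}$. If $\xi$ has both signs, then $W\ge(\beta/2)\,\mathbb E|X|$. If $g\le0$, then $\mathbb EX\le0$, and so $W\ge(\beta/2)\,\mathbb EX^-\ge(\beta/4)\,\mathbb E|X|$. Either way $\mathbb E|X|\le4W/\beta$.

We have $|g|\le2\,\mathbb E|X|$ and $\mathbb E|X-g/2|\le2\,\mathbb E|X|$. Apply Lemma 10 with $p=1/2$ to the sets where $\xi_i=1$ and where $\xi_i=-1$. This gives
$$\langle\xi,\nu\rangle-\zeta\langle\xi,\mathbf 1\rangle g\ \lesssim\ (\sqrt k+\zeta k)\,\mathbb E|X|\ \lesssim\ \frac{\sqrt{kJ}}\beta\,W.$$

*Case 2: $\xi=\mathbf 1_I$ and $g>0$.* Let $s=|I|$ and $D_p=\mathbb EX_p^-$. Now $W=\mathbb E[\beta\,\nu(R)^-+\nu(R)^+]$, and therefore
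$$g\le4W,\qquad D_{1/2}\le\frac{2W}\beta,\qquad D_p\le\frac{2JW}\beta\quad\text{for }p\in\{2^{-1},\dots,2^{-J}\}.\tag{7}$$
Since $\mathbb E|X_p-pg|=2\,\mathbb E(X_p-pg)^-\le2D_p+2pg$, Lemma 10 gives
$$\nu(I)\le8\Big(\frac1p+\sqrt{\frac sp}\Big)D_p+\big(8+8\sqrt{sp}\big)g.\tag{8}$$

Let $p$ be the least power of two that is at least
$$\min\Big\{\frac12,\ \max\Big\{\frac J{2\beta},\ \frac{\zeta^2s}{512}\Big\}\Big\}.$$
As $J\le\beta<2^J$, we have $2^{-J-1}<J/(2\beta)\le p\le1/2$. So $p$ is one of the values covered by (7).

Consider the first term of (8). If $p=1/2$, it is $O(\sqrt k\,W/\beta)$. If $p<1/2$, then
$$\frac1p\le\frac{2\beta}J\le2\sqrt{k/J},\qquad\sqrt{\frac sp}\le\frac{\sqrt{512}}\zeta\lesssim\sqrt{k/J},$$
and by (7) the term is $O(\sqrt{kJ}\,W/\beta)$.

For the second term of (8), we have $p\le J/\beta+\zeta^2s/256$. The inequality of arithmetic and geometric means gives
$$8\sqrt{sp}\le8\sqrt{\frac{sJ}\beta}+\frac{\zeta s}2\le\zeta s+\frac{32J}{\beta\zeta}=\zeta s+256\,\frac{\sqrt{kJ}}\beta.$$
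Using $1\le\sqrt{kJ}/\beta$ and $g\le4W$, we bound the second term by $\zeta sg+O(\sqrt{kJ}\,W/\beta)$. Since $sg=\langle\xi,\mathbf 1\rangle\langle\nu,\mathbf 1\rangle$, this proves (5), and with it Theorem 2. ∎

### 4.3 The proof of Theorem 4

Now we seek a vertex-capacitated core of degree at most $\Delta$ with ratio $\Omega(\min\{k,\sqrt{k\lg\Delta}\})$. Let $r=\lfloor(\Delta-1)/2\rfloor\ge1$, and let $R_1,\dots,R_r$ be independent uniform subsets of $[k]$. The stencils are the possible values of $A=\{\pm\mathbf 1_{R_1},\dots,\pm\mathbf 1_{R_r}\}$, and $w_A$ is the probability of the value $A$.

For each stencil $A$ and each lattice point $a$ with $\mu(a)>0$, create a *hub* of capacity $N^{1-k}w_A\mu(a)$. Join it to $a$ and to the points $a+v/N$ for $v\in A$. Its degree is at most $2r+1\le\Delta$.

Next replace each lattice point that occurs by a path, with one vertex for each adjacent hub. These vertices have degree at most 3. Give each a capacity exceeding the total capacity of all hubs. Let $S_i$ consist of the paths of points with $a_i\le0$, and let $T_i$ consist of the paths of points with $a_i\ge1$. Call the resulting network $G_N$.

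Giving length $2/N$ to every hub is feasible, so $F(G_N)\le2+o(1)$. A minimum multicut $M$ contains only hubs. Label the lattice points by reachability, as in Section 4.2. If $A$ is violated at $a$ and $\mu(a)>0$, then the corresponding hub is in $M$. Hence $C(G_N)\ge\min_\Lambda\mathcal E_N(\Lambda)$.

For these stencils, $W=W(\xi,\nu)=\mathbb E\max_j|\nu(R_j)|$. Let $g=\langle\nu,\mathbf 1\rangle$. Since $|g/2|\le W$, we have $\mathbb E\max_j|\nu(R_j)-g/2|\le2W$.

Let $I\subseteq[k]$ have $s\ge1$ elements, and condition on the numbers $|R_j\cap I|$. As in Lemma 10, symmetry and Jensen's inequality give
$$2W\ \ge\ \frac{|\nu(I)|}s\ \mathbb E\max_{j\le r}\Big||R_j\cap I|-\frac s2\Big|.$$
By the standard lower bound on binomial tails, the last expectation is $\Omega(\min\{s,\sqrt{s\lg2r}\})$. Thus $|\nu(I)|\lesssim\max\{1,\sqrt{k/\lg\Delta}\}\,W$.

Applying this to the sets where $\xi_i=1$ and where $\xi_i=-1$ proves (5) with $\zeta=0$ and $K=O(\max\{1,\sqrt{k/\lg\Delta}\})$. By Lemma 9, $C(G_N)=\Omega(\min\{k,\sqrt{k\lg\Delta}\})$ for all large $N$. ∎

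Corollary 5 follows by comparing the bounds of Theorems 1–4 with $k$.

## 5 Further remarks

**Reverse paths in place of reverse arcs.** The proof of Theorem 1 uses balance only in (3). Suppose instead that one can simultaneously send $c(u,v)$ units of flow from $v$ to $u$, for all core arcs $(u,v)$, while loading each core arc to at most $\beta$ times its capacity. Then $\sum c(u,v)\,d(\pi(v),\pi(u))\le\beta F(G)$ still holds, because $d$ satisfies the triangle inequality. So Theorem 1 extends to this larger class, and Theorem 2 shows that it is tight there too.

**Balanced cuts are not enough.** An Eulerian core, in which every cut has equal capacity in its two directions, can have ratio $\Omega(k)$. Let $k\ge2$ and $v_j=\mathbf 1-ke_j$. Take the one-element stencils $\{v_j\}$, $\{e_j\}$ and $\{-e_j\}$ with weight $1/k$, and $\{\mathbf 1\}$ and $\{-\mathbf 1\}$ with weight 1.

From each lattice point, draw the directed cycles with steps $(v_1,\dots,v_k)/N$, $(\mathbf 1,-\mathbf 1)/N$, and $(e_j,-e_j)/N$. Give each cycle a capacity equal to $N^{1-k}$ times the weight of its stencils times the maximum of $\mu$ on its vertices. Add the capacities of coinciding arcs, omit arcs of capacity 0, and define $S_i,T_i$ as before.

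The core is Eulerian. Length $1/N$ on every arc is feasible, so $F\le5+o(1)$. With $g=\langle\nu,\mathbf 1\rangle$,
$$W(\xi,\nu)\ge\tfrac12\sum_j|\nu_j-g/k|+|g|\ge\tfrac12\|\nu\|_1.$$
So (5) holds with $K=2$ and $\zeta=0$, and Lemma 9 gives $C\ge k/16-o(1)$.

**Two open questions.** If every $S_i$ and $T_i$ is a single vertex, symmetrizing and applying [10] bounds the ratio by $O(\beta\log2k)$. We do not know whether a saving like that of Theorem 1 is possible there. We also do not know how small the networks of Theorem 2 can be made.
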